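\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cE}{\mathcal{E}}

\title{Moment Guided Diffusion with Fixed Moments:\\ A Short Proof of Existence and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment Guided Diffusion (MGD) is a nonlinear stochastic differential equation that samples maximum entropy distributions under moment constraints. Lempereur, Cuvelle-Magar, Coeurdoux, Mallat and Vanden-Eijnden showed that, with fixed moments and a confining potential, it has strong solutions that converge to the maximum entropy distribution as the volatility $\sigma$ grows. Their proof goes through derivative estimates for a Fokker--Planck equation and several compactness arguments. We give a short proof that never differentiates a density. Freezing the multiplier over a small time step yields a single entropy inequality, which both keeps the Gram matrix invertible and forces convergence. The proof needs less regularity, and it also gives uniqueness and an exponential rate in $\sigma^2$. A counterexample shows that the linear independence hypothesis of the theorem must be understood in an almost everywhere sense, which is how the original proof uses it.
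\end{abstract}

\section{Introduction}
\label{sec:intro}

When a distribution on $\R^d$ is known only through the mean of an observable $\phi:\R^d\to\R^r$, the maximum entropy principle \cite{jaynes} models it by a Gibbs density with energy $\theta^\top\phi$. Moment Guided Diffusion (MGD), introduced by Lempereur et al.\ \cite{mgd}, samples this model without first fitting $\theta$. It runs a Langevin-type equation whose multiplier $\theta_t$ is recomputed from the current law so as to hold the moments at their prescribed values. This requires inverting a Gram matrix that depends on the solution, so neither global existence nor convergence is automatic.

The main theorem of \cite{mgd}, entitled ``Convergence with Fixed Moments'', establishes both for a confined dynamics with constant moments. Its proof, the only one we know of, takes nine lemmas. It regularizes the Gram matrix, bounds derivatives of the densities by Feynman--Kac formulas and stochastic flows, and removes the regularization by compactness. Further subsequences are then extracted to identify the long-time limit.

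We replace this with one estimate. Over a short time step, MGD is close in relative entropy to an ordinary Langevin dynamics, which contracts relative entropy towards its own equilibrium. That equilibrium changes from step to step. However, as long as the moments are fixed, the divergences to any two such equilibria differ by a constant. The contractions therefore compose, and the divergence to the exponential family decays exponentially. This decay rules out degeneracy of the Gram matrix, so that a Picard iteration gives a global solution. It is also the convergence statement. Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[h]
\centering
\caption{The two proofs of convergence with fixed moments.}
\label{tab:comparison}
\medskip
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Proof in \cite{mgd}} & \textbf{This paper}\\
\hline
Smoothness of $\phi$ / of $p_0$ & $\mathcal C^4$ / $\mathcal C^4$ & $\mathcal C^2$ / none\\
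Estimates on derivatives of the density & yes & no\\
Extraction of subsequences & yes & no\\
Uniqueness & not addressed & yes\\
Rate of convergence & none & $e^{-\rho\sigma^2t}$\\
\hline
\end{tabular}
\end{table}

We keep two ideas from \cite{mgd}: an entropy bound controls the Gram matrix, and the Holley--Stroock principle applies because $\phi$ is bounded. The closest other work is that of Eberle, Niethammer and Schlichting \cite{ens}. They constrain the mean of a one-dimensional Fokker--Planck equation, for which the Gram matrix equals $1$, and obtain exponential relaxation from log-Sobolev inequalities and a comparison with the constrained minimizer. Related dynamics have been studied for a moment inequality \cite{ltl}, for prescribed marginals \cite{clp}, and for a scalar constraint whose uniform nondegeneracy is assumed \cite{assadek}.

Several of our devices are also borrowed. Comparing with the Gibbs measure of the frozen drift is standard for mean-field Langevin dynamics \cite{chizat,nws}, and recursions made of a contraction and a one-step error are standard for its discretized linear counterpart \cite{vw}. The fixed point argument through the Girsanov and Pinsker inequalities follows Lacker \cite{lacker}, and identity~\eqref{eq:pyth} is a form of Csisz\'ar's Pythagorean identity \cite{csiszar}. Lemma~\ref{lem:step} adds an error term to the duality argument by which Salez \cite{salez} derives entropy contraction from hypercontractivity; see also \cite{cce}. Our contribution is to combine these so that no regularity theory is needed.

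Section~\ref{sec:background} recalls the dynamics and the classical inequalities that we use. Section~\ref{sec:main} states the theorem and discusses its hypotheses, and Section~\ref{sec:proof} contains the whole proof. The appendices give two complements on which the proof does not depend.

\section{Background: Regularized MGD and Classical Inequalities}
\label{sec:background}

\subsection{The Regularized MGD SDE}

Fix $\epsilon>0$. Let $p_\epsilon\propto e^{-\epsilon|x|^2/2}$ be the Gaussian reference density and let $L=\Delta-\epsilon\,x\cdot\nabla$. For a law $p$ on $\R^d$, set
\[
G(p)=\big(\E_p[\nabla\phi_k\cdot\nabla\phi_l]\big)_{k,l\le r},\qquad b(p)=\E_p[L\phi],
\]
and let $\lambda(p)$ be the smallest eigenvalue of the Gram matrix $G(p)$.

The regularized MGD of \cite{mgd} starts from a density $p_0$ and follows the moments $m_t$ of an interpolant between $p_0$ and the data. We consider constant moments, so that $m_t=m:=\E_{p_0}[\phi]$ is also the moment vector of the data. The transport term $\eta_t^\top\nabla\phi(X_t)$ of \cite{mgd} then vanishes almost surely, because its mean square is $\eta_t^\top\dot m_t=0$. Writing $p_t^\sigma$ for the law of $X_t$, the equation is
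\begin{equation}
\label{eq:mgd}
dX_t=-\sigma^2\big(\theta_t^\top\nabla\phi(X_t)+\epsilon X_t\big)\,dt+\sqrt2\,\sigma\,dW_t,
\qquad G(p_t^\sigma)\,\theta_t=b(p_t^\sigma),
\end{equation}
with $X_0\sim p_0$ independent of the Brownian motion $W$. The associated exponential family is
\[
\pi_a=\mathcal Z_a^{-1}e^{-a^\top\phi}\,p_\epsilon,\qquad a\in\R^r.
\]
The regularized maximum entropy distribution $p_*^\epsilon$ is the member of this family with moments $m$.

\subsection{Classical Inequalities}
\label{sec:tools}

We use four textbook results. None of them concerns nonlinear equations.

\paragraph{Donsker--Varadhan formula \cite[Section 1.4]{de}.} For probability measures $\mu$ and $\nu$,
\begin{equation}
\label{eq:dv}
\KL(\mu\|\nu)=\sup\big\{\E_\mu[f]-\log\E_\nu[e^f]\ :\ f\text{ bounded and measurable}\big\}.
\end{equation}

\paragraph{Pinsker's inequality.} For bounded measurable $f$, we have $|\E_\mu[f]-\E_\nu[f]|^2\le2\|f\|_\infty^2\KL(\mu\|\nu)$.

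\paragraph{Girsanov's bound \cite[Section 3.5]{ks}.} Consider two equations $dX_u=\beta_u(X_u)\,du+\sqrt2\,dW_u$ on $[s,t]$ with the same initial law. Let their drifts $\beta,\beta'$ be continuous, uniformly Lipschitz in space, and have bounded difference. Their laws $\mu,\mu'$ at time $t$ satisfy
\begin{equation}
\label{eq:girsanov}
\KL(\mu\|\mu')\le\frac14\int_s^t\|\beta_u-\beta'_u\|_\infty^2\,du .
\end{equation}
Indeed, Girsanov's theorem gives this bound for the path laws, and taking a marginal can only decrease relative entropy.

\paragraph{Hypercontractivity \cite{gross,hs}, \cite[Chapter 5]{bgl}.} Let $V$ be $\mathcal C^2$ and bounded, with bounded first and second derivatives, and let $0<\rho\le\epsilon e^{-2\|V\|_\infty}$. By the Gaussian log-Sobolev inequality and the Holley--Stroock principle, $\pi\propto e^{-V}p_\epsilon$ satisfies $\mathrm{Ent}_\pi(g^2)\le\frac2\rho\E_\pi[|\nabla g|^2]$. By Gross's theorem, the semigroup $P_h$ of $dX_t=-(\nabla V(X_t)+\epsilon X_t)\,dt+\sqrt2\,dW_t$ then satisfies
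\begin{equation}
\label{eq:hyper}
\|P_hg\|_{L^q(\pi)}\le\|g\|_{L^2(\pi)},\qquad q=1+e^{2\rho h}.
\end{equation}

\section{Main Result}
\label{sec:main}

\subsection{Hypotheses}

\begin{hypothesis}[Regularity]
\label{hyp:reg}
The map $\phi$ is $\mathcal C^2$. It is bounded, as are its first and second derivatives and the functions $x\cdot\nabla\phi_k(x)$. The initial density satisfies $D_0:=\KL(p_0\|p_\epsilon)<\infty$.
\end{hypothesis}

This is weaker than the regularity assumed in \cite{mgd}, where $\phi$ and $p_0$ are $\mathcal C^4$ with bounded derivatives. The finite variance and entropy required there of $p_0$ give $D_0<\infty$.

\begin{hypothesis}[Independence of the gradients]
\label{hyp:ind}
For every $v\in\R^r\setminus\{0\}$, we have $v^\top\nabla\phi(x)\ne0$ for almost every $x$.
\end{hypothesis}

\begin{remark}[Meaning of linear independence]
\label{rk:ind}
In \cite{mgd} the gradients $\nabla\phi_k$ are assumed ``linearly independent''. The proof there takes this to mean that $G(p)$ is invertible whenever $\KL(p\|p_\epsilon)<\infty$, for instance in its lemmas on the cross-entropy bound and on Gram matrix invertibility. That property is equivalent to Hypothesis~\ref{hyp:ind}. One direction follows from $v^\top G(p)v=\E_p[|v^\top\nabla\phi|^2]$. For the other, condition $p_\epsilon$ on a set of positive measure where $v^\top\nabla\phi$ vanishes.

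One could instead read the assumption algebraically, as saying only that no $v^\top\nabla\phi$ with $v\neq0$ vanishes identically. The two readings agree for real-analytic $\phi$. In general, \emph{the theorem is false under the algebraic reading}: in Appendix~\ref{app:counter}, all the other assumptions of \cite{mgd} hold and $p_*^\epsilon$ exists, yet \eqref{eq:mgd} has no solution.
\end{remark}

\subsection{Main Theorem}

\begin{theorem}[Existence and Convergence with Fixed Moments]
\label{th:main}
Let $\epsilon>0$ and assume Hypotheses~\ref{hyp:reg} and~\ref{hyp:ind}. For every $\sigma\ge0$, equation \eqref{eq:mgd} has a unique strong solution on $[0,\infty)$. Its laws $p_t^\sigma$ have densities and satisfy $\E_{p_t^\sigma}[\phi]=m$.

If $p_*^\epsilon$ exists, there is $\rho>0$, independent of $\sigma$ and $t$, such that
\begin{equation}
\label{eq:rate}
\KL(p_t^\sigma\|p_*^\epsilon)\le e^{-\rho\sigma^2t}\,\KL(p_0\|p_*^\epsilon)<\infty .
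\end{equation}
In particular, $\lim_{\sigma\to\infty}\KL(p_t^\sigma\|p_*^\epsilon)=0$ for every $t>0$.
\end{theorem}

The existence statement and the final limit form the theorem of \cite{mgd}. Appendix~\ref{app:maxent} shows that $p_*^\epsilon$ always exists under our hypotheses.

\begin{remark}[Gradients with flat regions]
\label{rk:flat}
Hypothesis~\ref{hyp:ind} enters only in Lemma~\ref{lem:gram}, whose proof needs no more than $p_\epsilon(\{v^\top\nabla\phi=0\})<e^{-D_0}$ for all $v\ne0$. Theorem~\ref{th:main} holds under this weaker condition, which allows the gradients to vanish on open sets.
\end{remark}

\subsection{Proof Strategy}

The proof has two stages.

\textbf{Stage 1: Entropy estimates} (Section~\ref{sec:stage1}). A bound on relative entropy gives a lower bound on the Gram matrix (Lemma~\ref{lem:gram}). Any continuous multiplier that preserves the moments makes the divergence to the exponential family decay (Lemma~\ref{lem:step} and Proposition~\ref{prop:decay}).

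\textbf{Stage 2: Existence and convergence} (Section~\ref{sec:stage2}). We solve a truncated equation by Picard iteration. Stage~1 shows that the truncation is never active, and it gives the rate.

\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

For $\sigma=0$ the solution is $X_t=X_0$. For $\sigma>0$, the time change $t\mapsto\sigma^2t$ reduces \eqref{eq:mgd} to the case $\sigma=1$. We therefore take $\sigma=1$ and write $p_t$ for the law of $X_t$. The constants
\[
A=\sup_x|\phi(x)|,\qquad B=\sup_x|L\phi(x)|,\qquad K=\sup_{x,\ |v|=1}|v^\top\nabla\phi(x)|
\]
are finite by Hypothesis~\ref{hyp:reg}. For any given continuous path $\theta:[0,T]\to\R^r$, the equation
\begin{equation}
\label{eq:lin}
dX_t=-\big(\theta_t^\top\nabla\phi(X_t)+\epsilon X_t\big)\,dt+\sqrt2\,dW_t,\qquad X_0\sim p_0,
\end{equation}
has a Lipschitz drift. It has a unique strong solution, which is a Markov process. The drifts for two paths $\theta,\theta'$ differ by at most $K|\theta_t-\theta'_t|$.

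\subsection{Entropy Estimates}
\label{sec:stage1}

\paragraph{Step 1: Lower Bound on the Gram Matrix.}

\begin{lemma}[Entropy controls the Gram matrix]
\label{lem:gram}
There is $\alpha>0$ such that $\lambda(p)\ge2\alpha$ whenever $\KL(p\|p_\epsilon)\le D_0$.
\end{lemma}

\begin{proof}
For a unit vector $v$, let $F_s(v)=\E_{p_\epsilon}[\exp(-s|v^\top\nabla\phi|^2)]$. This is continuous in $v$, and as $s\to\infty$ it decreases to $p_\epsilon(\{v^\top\nabla\phi=0\})=0<e^{-D_0}$. The open sets $\{F_s<e^{-D_0}\}$ thus increase with $s$ and cover the unit sphere. By compactness, $\max F_s=e^{-D_0-c}$ for some $s,c>0$. Applying \eqref{eq:dv} to $f=-s|v^\top\nabla\phi|^2$ gives
\[
-s\,v^\top G(p)v\le D_0+\log F_s(v)\le-c .
\]
Take $\alpha=c/(2s)$.
\end{proof}

\paragraph{Step 2: Contraction over One Time Step.}

\begin{lemma}[Perturbed entropy contraction]
\label{lem:step}
Let $\pi$ be a probability measure and $q\ge2$. Let $P,Q$ be Markov kernels such that $\|Pg\|_{L^q(\pi)}\le\|g\|_{L^2(\pi)}$ for all bounded $g$, and $\KL(Q(x,\cdot)\|P(x,\cdot))\le\kappa$ for all $x$. Then every law $\mu$ satisfies
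\[
\KL(\mu Q\|\pi)\le\tfrac2q\,\KL(\mu\|\pi)+2\kappa .
\]
\end{lemma}

\begin{proof}
Let $f$ be bounded and $g=e^{f/2}$. By \eqref{eq:dv} applied to $f/2$, we have $Qf\le2\kappa+2\log Pg$ pointwise. By \eqref{eq:dv} applied to the bounded function $q\log Pg$,
\[
\E_\mu[2\log Pg]\le\tfrac2q\KL(\mu\|\pi)+\log\|Pg\|_{L^q(\pi)}^2\le\tfrac2q\KL(\mu\|\pi)+\log\E_\pi[e^f].
\]
Hence $\E_{\mu Q}[f]-\log\E_\pi[e^f]\le\frac2q\KL(\mu\|\pi)+2\kappa$. Take the supremum over $f$.
\end{proof}

\paragraph{Step 3: Decay of the Divergence to the Exponential Family.}

Let $\cE(p)=\inf_a\KL(p\|\pi_a)$ and $\Psi(a)=a^\top m+\log\mathcal Z_a$. If $p$ has moments $m$, the definition of $\pi_a$ gives $\KL(p\|\pi_a)=\KL(p\|p_\epsilon)+\Psi(a)$. Taking $p=p_0$ shows that $\inf\Psi\ge-D_0$. So for every $p$ with moments $m$,
\begin{equation}
\label{eq:pyth}
\cE(p)=\KL(p\|p_\epsilon)+\inf\Psi,\qquad \KL(p\|\pi_a)=\cE(p)+\delta_a,
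\end{equation}
where $\delta_a=\Psi(a)-\inf\Psi$ is finite, nonnegative and \emph{independent of $p$}. Note that $\cE(p_0)\le D_0$.

\begin{proposition}[Entropy decay]
\label{prop:decay}
Let $\theta$ be continuous on $[0,T]$ with $|\theta_t|\le M$. Suppose that the laws $p_t$ of \eqref{eq:lin} have moments $m$ for all $t\le T$. Then
\[
\cE(p_T)\le e^{-\rho T}\cE(p_0),\qquad\rho=\epsilon e^{-2AM}.
\]
\end{proposition}

\begin{proof}
Let $\omega$ be the modulus of continuity of $\theta$. Fix $0\le t<t+h\le T$ and set $a=\theta_t$. Let $Q$ be the transition kernel of \eqref{eq:lin} from $t$ to $t+h$, so that $p_{t+h}=p_tQ$. Let $P$ be the same kernel with $\theta$ frozen at $a$.

By \eqref{eq:girsanov} and by \eqref{eq:hyper} with $V=a^\top\phi$, Lemma~\ref{lem:step} applies with $\pi=\pi_a$, $\kappa=K^2h\,\omega(h)^2/4$ and $q=1+e^{2\rho h}\ge2e^{\rho h}$. Using \eqref{eq:pyth} on both sides,
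\[
\cE(p_{t+h})+\delta_a\le e^{-\rho h}\big(\cE(p_t)+\delta_a\big)+\tfrac12K^2h\,\omega(h)^2 .
\]
Since $\delta_a\ge e^{-\rho h}\delta_a$, we may drop $\delta_a$ from both sides. Iterating $n$ times with $h=T/n$ gives
\[
\cE(p_T)\le e^{-\rho T}\cE(p_0)+\tfrac12K^2T\,\omega(T/n)^2 ,
\]
and the last term vanishes as $n\to\infty$.
\end{proof}

\subsection{Existence and Convergence}
\label{sec:stage2}

\paragraph{Step 4: A Truncated Equation.}

With $\alpha$ from Lemma~\ref{lem:gram}, define
\[
\Theta(p)=\big(G(p)+(\alpha-\lambda(p))_+\,\mathrm{Id}\big)^{-1}b(p).
\]
The matrix being inverted has eigenvalues at least $\alpha$. Hence $|\Theta|\le M:=B/\alpha$, and $\Theta(p)$ is a Lipschitz function of $(G(p),b(p))$. The entries of $G(p)$ and $b(p)$ are expectations of bounded continuous functions. So $\Theta$ and $\lambda$ are weakly continuous, and Pinsker's inequality gives $|\Theta(p)-\Theta(p')|^2\le C\,\KL(p\|p')$ for a constant $C$.

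Fix $T>0$. For $\theta\in\mathcal C([0,T];\R^r)$, set $\Phi(\theta)_t=\Theta(p_t)$, where $p_t$ is the law of \eqref{eq:lin}. The laws of a continuous process are weakly continuous in time, so $\Phi$ maps $\mathcal C([0,T];\R^r)$ to itself. By \eqref{eq:girsanov},
\[
|\Phi(\theta)_t-\Phi(\theta')_t|^2\le C'\int_0^t|\theta_u-\theta'_u|^2\,du,\qquad C'=CK^2/4 .
\]
The $n$-th iterate of $\Phi$ therefore has Lipschitz constant at most $((C'T)^n/n!)^{1/2}$ in the uniform norm, and $\Phi$ has a unique fixed point. Thus the \emph{truncated equation}, namely \eqref{eq:lin} with $\theta_t=\Theta(p_t)$, has a unique strong solution on $[0,T]$.

\paragraph{Step 5: The Truncation Is Never Active.}

Let $X$ solve either \eqref{eq:mgd} or the truncated equation on $[0,T]$. The function $t\mapsto\lambda(p_t)$ is continuous, and $\lambda(p_0)\ge2\alpha$. Let $[0,\tau]\subset[0,T]$ be the largest interval starting at $0$ on which $\lambda(p_t)\ge\alpha$. On this interval, both equations prescribe
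\[
\theta_t=G(p_t)^{-1}b(p_t)=\Theta(p_t),
\]
which is continuous and bounded by $M$. By It\^o's formula,
\[
\frac d{dt}\E[\phi(X_t)]=b(p_t)-G(p_t)\theta_t=0,
\]
so the moments equal $m$ on $[0,\tau]$. Proposition~\ref{prop:decay} now gives
\begin{equation}
\label{eq:decay}
\cE(p_t)\le e^{-\rho t}\cE(p_0)\qquad(0\le t\le\tau),\qquad\rho=\epsilon e^{-2AB/\alpha}.
\end{equation}
By \eqref{eq:pyth}, this implies $\KL(p_t\|p_\epsilon)\le D_0$. In particular $p_t$ has a density, and $\lambda(p_\tau)\ge2\alpha$ by Lemma~\ref{lem:gram}. Continuity then forces $\tau=T$.

The two equations therefore have the same solutions. Since $T$ is arbitrary, Step~4 shows that \eqref{eq:mgd} has a unique strong solution on $[0,\infty)$. It has moments $m$ and satisfies \eqref{eq:decay} for all $t$.

\paragraph{Step 6: Convergence to Maximum Entropy.}

Suppose that $p_*^\epsilon=\pi_{a_*}$ has moments $m$. Taking $p=p_*^\epsilon$ and $a=a_*$ in \eqref{eq:pyth} gives $0=\cE(p_*^\epsilon)+\delta_{a_*}$. Both terms are nonnegative, so $\delta_{a_*}=0$. Hence $\cE(p)=\KL(p\|p_*^\epsilon)$ for every $p$ with moments $m$. After undoing the time change, \eqref{eq:decay} is exactly \eqref{eq:rate}. \qed

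\section{Conclusion}

With fixed moments, existence and convergence for regularized MGD both come from the entropy decay of Proposition~\ref{prop:decay}. That estimate uses only that the multiplier is continuous and preserves the moments. It requires no information on the smoothness of the law.

Some questions are left open. The rate $\rho$ comes from a perturbation bound and may be very small, so it does not explain the efficiency of MGD on multimodal targets. We do not address moving moments, unbounded $\phi$ or $\epsilon=0$, which are the setting of the conjectures of \cite{mgd}. Finally, we do not know whether algebraic independence of the gradients suffices when $G(p_0)$ is also assumed invertible. Beyond Remark~\ref{rk:flat}, that variant is covered neither by our proof nor by the original one.

\appendix

\section{A Counterexample under Algebraic Independence}
\label{app:counter}

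This appendix justifies Remark~\ref{rk:ind}. Take $d=r=1$ and $\sigma=1$. Choose $\phi\in\mathcal C_c^\infty(\R)$ with $|\phi|\le1$, negative somewhere, and such that
\[
\phi=0\ \text{ for }|x|\le2,\qquad\phi>0\ \text{ for }2<|x|<3,\qquad\phi=1\ \text{ for }3\le|x|\le4 .
\]
Let $p_0$ be a smooth density supported in $[-1,1]$, and let the initial variable $Z$ and the data $X$ both have this density. The interpolant $I_t=\cos(\alpha_t)Z+\sin(\alpha_t)X$ of \cite{mgd} satisfies $|I_t|\le\sqrt2$, so its moments are constant and equal to $m=0$.

All the regularity assumptions of \cite{mgd} hold, and neither $\phi$ nor $\phi'$ vanishes identically. Since $\phi$ takes both signs, $\log\mathcal Z_a\to\infty$ as $a\to\pm\infty$. At a minimizer we have $\E_{\pi_a}[\phi]=0$, so $p_*^\epsilon$ exists.

\begin{proposition}[Nonexistence]
For these data, \eqref{eq:mgd} has no solution on $[0,1]$.
\end{proposition}

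\begin{proof}
Suppose that $(X_t,\theta_t)$ is a solution. Since $\E[|\theta_t|\,\phi'(X_t)^2]=|b(p_t)|$ is bounded, we may take expectations in It\^o's formula, however large $\theta_t$ is. This gives $\E[\phi(X_t)]=0$ for all $t$.

Let $\chi$ be smooth with $0\le\chi\le1$, $\chi=0$ for $|x|\le3$ and $\chi=1$ for $|x|\ge4$. Then $\chi'\phi'=0$, $\phi_-\le\chi$, and $|L\chi|\le C\phi_+$ for some constant $C$. By It\^o's formula,
\[
\frac d{dt}\E[\chi(X_t)]=\E[L\chi(X_t)]\le C\,\E[\phi_+(X_t)]=C\,\E[\phi_-(X_t)]\le C\,\E[\chi(X_t)] .
\]
As $\E[\chi(X_0)]=0$, Gr\"onwall's lemma gives $\E[\chi(X_t)]=0$, and therefore $\E[\phi_+(X_t)]=0$ as well. So $|X_t|\le2$ almost surely for each $t$, and $\phi'(X_t)=0$. Then $X$ is an Ornstein--Uhlenbeck process. Its law has full support for $t>0$, which is a contradiction.
\end{proof}

\section{Existence of the Maximum Entropy Distribution}
\label{app:maxent}

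\begin{proposition}
Under Hypotheses~\ref{hyp:reg} and~\ref{hyp:ind}, the density $p_*^\epsilon$ exists.
\end{proposition}

\begin{proof}
Let $v\ne0$ and $f=v^\top(\phi-m)$. The zero set of $f$ is contained in the union of the null set $\{\nabla f=0\}$ and a hypersurface, so it is null. Since $\E_{p_0}[f]=0$, it follows that $f<0$ on a set of positive measure. Hence $\Psi(sv)=\log\E_{p_\epsilon}[e^{-sf}]\to\infty$ as $s\to\infty$. A finite convex function on $\R^r$ that diverges along every ray attains its minimum. At a minimizer $a_*$, we have $0=\nabla\Psi(a_*)=m-\E_{\pi_{a_*}}[\phi]$.
\end{proof}

\end{document}
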